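\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ii}{\mathrm i}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Schur vectors of banded and Toeplitz matrices with logarithmic precision in quadratic time up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the Schur vectors of a nonsymmetric tridiagonal matrix be computed in about the time needed to write them down? Let $A$ be a complex matrix of order $n$ and norm at most one whose off-diagonal block rows and columns, taken over dyadic intervals of indices, have rank $O(r)$. We give a randomised floating-point algorithm that computes a full set of Schur vectors and eigenvalues with normwise backward error $\delta$ and failure probability at most $p$. It uses $O(\log(n/(\delta p)))$ mantissa bits and $n^2r\log^{O(1)}(n/(\delta p))$ operations, without fast matrix multiplication and without any assumption on the spectrum. For matrices of fixed bandwidth, and after a sine transform for Toeplitz and Hankel matrices, the count is optimal up to logarithmic factors. For these classes, writing down the triangular factor as well takes $n^{1+\omega/2}$ operations up to logarithmic factors, where $\omega$ is the exponent of a stable multiplication algorithm. The main step is a structure theorem for invariant subspaces. After a small perturbation, and for a typical direction in the complex plane, all half-plane spectral projectors with that direction are described by about $nr$ numbers each. We deduce this from the Kakeya maximal inequality. The off-diagonal ranks of these projectors can grow like $\sqrt n$, and we show that no ordering of the eigenvalues avoids this growth, up to a logarithm.
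\end{abstract}

\section{Introduction}\label{sec:intro}

A Hermitian tridiagonal matrix of order $n$ has an orthonormal eigenbasis that can be computed in nearly quadratic time. For a general matrix, the role of this basis is taken by the Schur vectors, whose leading subsets span a nested sequence of invariant subspaces. Does a band make them cheaper to find? The difficulty is that unitary methods do not retain the band. The QR iteration fills the upper triangle of a nonsymmetric tridiagonal matrix and then treats it as dense. Even when all the eigenvectors are known, orthogonalising them is a dense QR factorisation.

For dense matrices, Colbrook \cite{Colbrook} proved that a Schur decomposition can be computed with logarithmic precision in cubic time up to logarithmic factors, answering Problem~3.3 of \cite{Simons}. We show that, at the same order of precision, one factor of $n$ in the cost of the Schur vectors can be replaced by the off-diagonal rank of the input.

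We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values. The infimum of $\|V\|\|V^{-1}\|$ over eigenvector matrices $V$ of $X$ is $\kappa_V(X)$. The least distance between two eigenvalues, listed with multiplicity, is $\gap(X)$. The letter $C$ denotes universal constants that may change between occurrences. For $n\ge2$, a tolerance $0<\delta<1/2$ and a failure probability $0<p<1/2$, set
\[
 N=n/(\delta p),\qquad \Lambda=\log N,\qquad L=\lceil\log_2n\rceil .
\]
The notation $\Ot(\cdot)$ suppresses a fixed power of $\Lambda$.

A \emph{dyadic interval} of level $\ell\in\{0,\ldots,L\}$ is a nonempty set
\[
 \alpha=\{j2^\ell+1,\ldots,(j+1)2^\ell\}\cap\{1,\ldots,n\}.
\]
These intervals form a tree, in which equal sets on different levels count as different nodes. Let $E_\alpha$ be the coordinate projector onto $\alpha$. The commutator $[E_\alpha,X]$ consists of the blocks $X_{\alpha\alpha^c}$ and $-X_{\alpha^c\alpha}$. Define the numerical off-diagonal rank
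\[
 \rho_\alpha(X,\varepsilon)=\#\{j:\sigma_j([E_\alpha,X])>\varepsilon\}.
\]
A matrix with $w$ diagonals on each side of the main diagonal has $\rho_\alpha(X,0)\le4w$. The same bound holds for a quasiseparable matrix of order $w$, and a companion matrix has $\rho_\alpha(X,0)\le4$.

Our arithmetic model is that of \cite{Colbrook}. Each real operation, square roots included, has relative error at most $u=2^{-b}$, where $b$ is the mantissa length. There is no overflow or underflow. A comparison or an unbiased random bit costs one operation. We never combine several floating-point numbers to simulate a longer one.

\begin{theorem}[Schur vectors]\label{thm:main}
There are a randomised floating-point algorithm and a universal constant $C$ with the following property. Let $1\le r\le n$, and let $A\in\C^{n\times n}$ satisfy
\begin{equation}\label{eq:hyp}
 \|A\|\le1,\qquad \rho_\alpha\bigl(A,\delta/(Cn^4)\bigr)\le r
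 \quad\text{for every dyadic interval }\alpha .
\end{equation}
Given $r,\delta,p$ and the entries of $A$, the algorithm uses at most $C\Lambda$ mantissa bits and, on every execution, at most
\[
 Cn^2r\Lambda^C
\]
operations. It returns all entries of a matrix $Q\in\C^{n\times n}$ and numbers $t_{11},\ldots,t_{nn}$. Let $T$ be the upper triangular matrix that has this diagonal and agrees with $Q^*AQ$ above it. With probability at least $1-p$,
\begin{equation}\label{eq:target}
 \|A-QTQ^*\|\le\delta,\qquad \|Q^*Q-I\|\le\delta .
\end{equation}
\end{theorem}

The input may be defective, and only classical matrix multiplication is used. In Theorem~\ref{thm:main}, the entries of $T$ above the diagonal are determined by the output but are not computed. We do not know how to compute them all in nearly quadratic time. We can, however, halve the excess of the dense exponent over two.

\begin{theorem}[The triangular factor]\label{thm:T}
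Let $2\le\omega\le3$, and suppose that matrices $X,Y$ of order $m$ can be multiplied in $O(m^\omega)$ operations with error $O(m^{O(1)}u\|X\|\|Y\|)$. Under \eqref{eq:hyp}, one can compute $Q$ and a stored, exactly upper triangular $T$ that satisfy \eqref{eq:target} with probability at least $1-p$, using $O(\Lambda)$ mantissa bits and
\[
 \Ot\bigl(n^2r+n^2(nr)^{\omega/2-1}\bigr)
\]
operations on every execution.
\end{theorem}

The hypothesis holds for $\omega=3$ and for every $\omega$ above the exponent of matrix multiplication \cite{DDHK}.

\begin{corollary}\label{cor:toeplitz}
Let $\|A\|\le1$. Suppose that $A$ has fixed bandwidth, or is the sum of a Toeplitz and a Hankel matrix. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:T} hold with $\Ot(n^2)$ and $\Ot(n^{1+\omega/2})$ operations, respectively.
\end{corollary}

The first count is optimal up to logarithmic factors because $Q$ has $n^2$ entries. The backward error is normwise and need not have the structure of $A$. Our constants and logarithmic powers are large, and we make no claim about practical speed.

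\subsection{Perturbation, random directions and compression}

To orthogonalise an eigenvector against its predecessors, we need the orthogonal projector onto their span. As a dense matrix, this projector costs $n^2$ operations to apply. We choose the order of the eigenvalues so that it costs $\Ot(nr)$.

For a Hermitian matrix the natural order suffices. A vertical line meets the real axis once, and rational approximation shows that the resulting spectral projector has small off-diagonal ranks. This fails when the spectrum fills a region of the plane. Proposition~\ref{prop:sharp} gives a diagonal plus rank-one matrix for which every ordering produces ranks of order at least $\sqrt n/\log n$.

Square-root growth is, however, exactly what we can afford. A representation with nested bases stores about $\sum_\alpha\rho_\alpha^2$ numbers, so ranks of size $\sqrt{|\alpha|r}$ cost only $nr$ on each level. We bound the rank at $\alpha$ by counting the places, at each scale, where the dividing line passes close to many eigenvalues of the diagonal block at $\alpha$. We need this bound for a whole family of parallel lines, whose positions depend on the matrix. The Kakeya maximal inequality supplies it. In mean square over directions, it controls the \emph{worst} line of each direction.

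The rank bound requires polynomial eigenvector conditioning. A dense Gaussian perturbation would give this but would destroy the structure, so we add a random matrix of low rank on each dyadic interval. A comparison of two determinants shows that each level loses only a constant factor. The total loss is therefore polynomial.

We must also keep compression errors from feeding one another. We compress each projector directly from eigenvectors of the regularised input, and we use approximate inverses only as preconditioners. Thus a fixed number of tolerances suffices, each a fixed power of $N$.

Section~\ref{sec:kernels} collects the dense kernels. Sections~\ref{sec:ranks} and~\ref{sec:reg} prove the rank and conditioning bounds. Sections~\ref{sec:compress} and~\ref{sec:eig} treat compression and eigenvectors. The algorithm is in Section~\ref{sec:algorithm} and the triangular factor in Section~\ref{sec:T}. Section~\ref{sec:completion} completes the proofs.

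\subsection{Relation to earlier work}

Banks, Garza-Vargas, Kulkarni, and Srivastava \cite{BGKS} diagonalise an arbitrary matrix in nearly matrix multiplication time with polylogarithmic precision. Neither their bound nor that of \cite{Colbrook} improves for a banded input. To our knowledge, no earlier backward-error guarantee for the Schur vectors of a general tridiagonal or Toeplitz matrix has a cost exponent below that of dense multiplication.

For Hermitian matrices, divide and conquer gives fast orthogonal eigendecompositions in the tridiagonal \cite{GuEisenstat} and hierarchical \cite{OuXia} cases. Kressner and \v{S}u\v{s}njara \cite{KS,SK} compress the spectral projectors of symmetric banded matrices and use them for spectral subdivision. Theirs is the closest precedent for our orthogonalisation. Massei and Robol \cite{MasseiRobol} bound the off-diagonal singular values of matrix functions by contour integration. The inequality that lets us treat planar spectra is C\'ordoba's \cite{Cordoba}, and its Fourier proof follows Bourgain \cite{Bourgain}.

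Non-Hermitian methods with quadratic cost in practice include the Ehrlich--Aberth iteration for tridiagonal matrices \cite{BGT} and structured QR for companion matrices \cite{AMVW}. These costs refer to eigenvalues. Ye, Xia, Chan, Cauley, and Balakrishnan \cite{Ye} combine contour filters, in the tradition of \cite{SakuraiSugiura}, with hierarchical solvers and quadsection. Section~\ref{sec:eig} follows their plan and gives the worst-case guarantee that we need. It is a preparatory step and provides no orthogonality.

The passage from singular-value tails to eigenvector conditioning and gaps is from \cite{BKMS,BGKS}, in the form used by Shah, Srivastava, and Zeng \cite{SSZ}. Our compression routine is a variant of the randomised constructions in \cite{LevittMartinsson,AmselHSS}. The reduction of Toeplitz structure to low off-diagonal rank is standard \cite{CGSXZ}.

\section{Arithmetic and dense kernels}\label{sec:kernels}

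A quantity is \emph{polynomial} if it is at most $N^C$, and \emph{inverse polynomial} if it is at least $N^{-C}$. An error is \emph{negligible} if, for any prescribed constant $c$, the routine producing it can reduce it to $N^{-c}$ using $O(\Lambda)$ bits, with only the constant factors in its precision and work depending on $c$. Errors in applying a matrix are measured relative to the norm of the vector. An event has \emph{high probability} if its failure probability can be reduced in the same way. Section~\ref{sec:completion} gives the order in which all exponents are chosen.

By the usual bounds for matrix products \cite{Higham}, rounding errors are negligible in a product of a fixed number of matrices of polynomial norm. The same holds with $O(\Lambda)$ further factors whose norms exceed one by at most a negligible amount. We use three results from \cite[Theorem~1.1, Lemma~5.1 and Lemma~6.1]{Colbrook}.

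\begin{lemma}[Dense kernels]\label{lem:dense}
\leavevmode
\begin{enumerate}
\item For $X\in\C^{m\times m}$ with $\|X\|\le1$ and $0<\varepsilon<1/2$, one can compute $Z$ and an upper triangular $R$ such that $\|X-ZRZ^*\|\le\varepsilon$ and $\|Z^*Z-I\|\le\varepsilon$ with probability at least $1-\varepsilon$. This takes $O(m^3\log^2(m/\varepsilon))$ operations and $O(\log(m/\varepsilon))$ bits.
\item Polynomially many independent standard complex Gaussians can be sampled, with high probability and with negligible error under a coupling, in $O(\Lambda)$ operations each.
\item A standard complex Gaussian matrix $G$ of order $m$ satisfies $\Prob\{\sigma_m(G)<t\}\le m^2t^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Range extraction]\label{lem:range}
Let $Y$ have polynomial norm and $w$ columns, with $w$ polynomial, and let $\tau$ be inverse polynomial. Given $Y^*Y$ with negligible error, one can compute in $\Ot(w^3)$ operations a matrix $F$ with the following properties, with high probability. We have $\|F\|\le2/\tau$. For $U=YF$, the matrix $U^*U-I$ is negligible and
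\[
 \|(I-UU^*)Y\|\le2\tau .
\]
The number of columns of $U$ is at most $\#\{j:\sigma_j(Y)>\tau/2\}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dense}, after scaling, to obtain $Y^*Y\approx ZRZ^*$ with negligible error. The matrix $R$ is triangular and $R-R^*$ is negligible. Hence the Gram matrix of $YZ$ differs negligibly from $\diag(\Re R_{jj})$. Form $F$ from the columns $Ze_j/\sqrt{\Re R_{jj}}$ with $\Re R_{jj}>\tau^2$. The columns of $YF$ are nearly orthonormal, and the discarded columns of $YZ$ form a matrix of norm at most $\tau$ plus a negligible term. Weyl's inequality gives the column count.
\end{proof}

A \emph{sketch} is a sign matrix $\Omega$ with at most $n$ rows, formed as follows. Multiply the rows of the $\pm1$ Walsh--Hadamard matrix of order $2^L$ by independent random signs, sample columns uniformly and independently, and keep the required number of leading rows. With $w$ columns, $\Omega$ and $\Omega^*$ can be applied in $O(n\log n+w)$ operations. The next estimate is standard \cite{TroppSRHT}.

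\begin{lemma}[Sketching]\label{lem:sketch}
Fix a subspace of dimension at most $m$, where $m\ge1$. Let $\Omega$ be a sketch with $w=w(m)=\lceil Cm\Lambda^2\rceil$ columns. With high probability, every $x$ in the subspace satisfies
\[
 \tfrac12\|x\|^2\le w^{-1}\|x^*\Omega\|^2\le2\|x\|^2 .
\]
\end{lemma}
\begin{proof}
Let $V$ be an orthonormal basis of the subspace. By Hoeffding's inequality, with high probability every column $h$ of the signed Hadamard matrix satisfies $\|V^*h\|^2=O(m\Lambda)$. The mean of $V^*hh^*V$ over the columns is $I$. Apply the matrix Chernoff inequality \cite{TroppTail} to the sampled columns.
\end{proof}

\section{Off-diagonal ranks of spectral projectors}\label{sec:ranks}

We need the following form of the planar Kakeya inequality. The area of a set $\mathcal A$ is $|\mathcal A|$.

\begin{lemma}[Maximal strips]\label{lem:kakeya}
Let $\mathcal A\subset\{|z|\le27\}$ be measurable and let $0<h\le12$. Then
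\[
 \int_0^{2\pi}\sup_{c\in\R}\bigl|\mathcal A\cap\{|\Re(e^{-\ii\theta}z)-c|\le h\}\bigr|^2\,d\theta
 \le Ch^2|\mathcal A|\log(24/h).
\]
\end{lemma}
\begin{proof}
Let $f$ be the Fourier transform of the indicator of $\mathcal A$. The indicator of the strip is at most $\exp(1-(\Re(e^{-\ii\theta}z)-c)^2/h^2)$. Fourier inversion in $c$ therefore bounds the supremum by $Ch\int_\R|f(te^{\ii\theta})|e^{-h^2t^2/4}\,dt$. By Cauchy--Schwarz, its square is at most
\[
 Ch^2\int_\R\frac{e^{-h^2t^2/2}}{1+|t|}\,dt\int_\R|f(te^{\ii\theta})|^2(1+|t|)\,dt .
\]
The first integral is $O(\log(24/h))$. Integrate the second over $\theta$. The part with $|t|\ge1$ is $O(|\mathcal A|)$ by Plancherel's theorem in polar coordinates. The rest is $O(|\mathcal A|^2)=O(|\mathcal A|)$, since $|f|\le|\mathcal A|$.
\end{proof}

\begin{theorem}[Ranks in a random direction]\label{thm:ranks}
Let $M\in\C^{n\times n}$ satisfy $\|M\|\le2$, $\kappa_V(M)\le B$ and $\rho_\alpha(M,0)\le s$ for all $\alpha$, where $B\ge n$ and $s\ge1$. Let $0<\varepsilon\le1/B$. Denote by $P_{\theta,c}$ the spectral projector of $M$ for the half-plane $\Re(e^{-\ii\theta}z)<c$. There are functions $\varrho_\alpha(\theta)$ with
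\begin{equation}\label{eq:meansquare}
 \frac1{2\pi}\int_0^{2\pi}\varrho_\alpha(\theta)^2\,d\theta\le C|\alpha|s\log^5(1/\varepsilon)
\end{equation}
such that $\rho_\alpha(P_{\theta,c},\varepsilon)\le\varrho_\alpha(\theta)$ for every $\theta,c$ whose boundary line is at distance at least $1/B$ from the spectrum of $M$.
\end{theorem}
\begin{proof}
Fix $\alpha$ and put $m=|\alpha|$. If $m\le s$, take $\varrho_\alpha=2m$. Assume $m>s$.

We first regularise the diagonal block, in the analysis only. By \cite[Theorem~1.1]{ColbrookDet}, a contraction of order $m\ge2$ lies within any $e\in(0,1/2)$ of a matrix with $\kappa_V/\gap\le C(m/e)^{20/3}$. We can therefore change $M_{\alpha\alpha}$ by at most $\varepsilon^5/24$ to obtain a block $X$ with
\[
 \|X\|\le3,\qquad \kappa_V(X)\le\varepsilon^{-C},\qquad g:=\gap(X)\ge\varepsilon^{-C}.
\]
This choice is independent of $\theta$ and $c$. Let $M'$ be $M$ with $X$ in place of $M_{\alpha\alpha}$.

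Let $\Gamma$ bound the intersection of the half-plane with $\{|z|\le6\}$. We may assume this intersection has interior, since otherwise $P_{\theta,c}=0$. The length of $\Gamma$ is at most $12\pi$. On $\Gamma$, the resolvents of $M$ and $M'$ have norms at most $B^2$ and $2B^2$. By the resolvent identity,
\[
 P'=\frac1{2\pi\ii}\int_\Gamma(zI-M')^{-1}\,dz
 \quad\text{satisfies}\quad\|P'-P_{\theta,c}\|\le\varepsilon/2 .
\]
Let $U$ be an orthonormal basis for the range of $M_{\alpha\alpha^c}$. It has at most $s$ columns. For $z\in\Gamma$ and a unit vector $y$ supported on $\alpha^c$, let $x$ be the restriction of $(zI-M')^{-1}y$ to $\alpha$. The rows in $\alpha$ of the defining linear system give
\begin{equation}\label{eq:local}
 (zI-X)x=Ua,\qquad\|a\|\le4B^2 .
\end{equation}
We construct one subspace that contains all these vectors $x$ up to an error $\varepsilon/12$. Let $K=\lceil C\log(1/\varepsilon)\rceil$, with $C$ sufficiently large. On the arc $|z|=6$, the Neumann series places $x$ within $2^{-K}\|a\|$ of the span of the columns of $X^jU$, $0\le j<K$.

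Cover the straight part of $\Gamma$ by a segment of length $12$. Call a segment of length $h$ \emph{heavy} if more than $s$ eigenvalues of $X$ lie within distance $h$ of its midpoint. Bisect heavy segments until none remains. A heavy segment has $h\ge g/2$. Thus $O(K)$ lengths occur, each at least $g/4$.

Consider a final segment with midpoint $z_0$ and length $h$. Let $P_\xi$ be the spectral projector of $X$ at an eigenvalue $\xi$. At most $s$ eigenvalues have $|\xi-z_0|\le h$, and we add their eigenvectors to the subspace. For every other eigenvalue and every $z$ on the segment, \eqref{eq:local} gives $P_\xi x=P_\xi Ua/(z-\xi)$, and
\[
 \Bigl|\frac1{z-\xi}-\sum_{j<K}\frac{(z_0-z)^j}{(z_0-\xi)^{j+1}}\Bigr|\le\frac{2^{1-K}}h .
\]
We add the columns of $\sum_{|\xi-z_0|>h}(z_0-\xi)^{-j-1}P_\xi U$ for $0\le j<K$. The distance of $x$ from the subspace is then at most $2^{3-K}m\kappa_V(X)\|a\|/g\le\varepsilon/12$.

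Let $H_h$ be the number of bisected segments of length $h$. The subspace has dimension at most $s(K+1)(2+\sum_hH_h)$. Integration over $\Gamma$ shows that $(P_{\theta,c})_{\alpha\alpha^c}$ is within $\varepsilon$ of a matrix of at most this rank. The same argument with row vectors and the same segments treats the other block. Hence
\begin{equation}\label{eq:rankheavy}
 \rho_\alpha(P_{\theta,c},\varepsilon)\le2s(K+1)\Bigl(2+\sum_hH_h\Bigr).
\end{equation}

It remains to bound $H_h$ uniformly in $c$. Let $\mathcal A_h$ be the set of points having more than $s$ eigenvalues of $X$ within distance $2h$. It lies in $\{|z|\le27\}$, and $|\mathcal A_h|\le4\pi h^2m/s$. The discs of radius $h/2$ about the midpoints of the heavy segments of length $h$ have disjoint interiors. They lie in $\mathcal A_h$ and in the strip of Lemma~\ref{lem:kakeya}. Thus $H_h\le H_h^*(\theta)$, where $H_h^*(\theta)$ is $4/(\pi h^2)$ times the maximal strip area of $\mathcal A_h$. That lemma gives
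\[
 \int_0^{2\pi}H_h^*(\theta)^2\,d\theta\le CKm/s .
\]
Define $\varrho_\alpha$ by substituting $H_h^*$ in \eqref{eq:rankheavy}. Summing the $L^2$ norms over the $O(K)$ lengths proves \eqref{eq:meansquare}.
\end{proof}

The orthogonal projector $\Pi$ onto the range of a projector $P$ is given by the Kerzman--Stein formula \cite{KerzmanStein},
\begin{equation}\label{eq:KS}
 \Pi=P(P+P^*-I)^{-1},\qquad\|(P+P^*-I)^{-1}\|\le1 .
\end{equation}
Indeed, $\Pi(P+P^*-I)=P$ and $(P+P^*-I)^2=I+(P-P^*)(P-P^*)^*$. We also use the identities
\begin{equation}\label{eq:leibniz}
 [E_\alpha,XY]=[E_\alpha,X]Y+X[E_\alpha,Y],\qquad
 [E_\alpha,X^{-1}]=-X^{-1}[E_\alpha,X]X^{-1}.
\end{equation}
They give $\rho_\alpha(\Pi,3\varepsilon)\le3\rho_\alpha(P,\varepsilon)$, so the theorem extends to orthogonal projectors. No other ordering of the eigenvalues improves its power of $|\alpha|$.

\begin{proposition}[Square-root growth is necessary]\label{prop:sharp}
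There is a constant $c_1$ with the following property. For every sufficiently large power of four $n$, and $\beta=n^{-c_1}$, there is a diagonal plus rank-one matrix $A$ with $\|A\|\le1$ such that, whenever $Q$ and an upper triangular $T$ satisfy \eqref{eq:target} with $\delta\le\beta^2$, the orthogonal projector $\Pi$ onto the span of the first $n/2$ columns of $Q$ obeys
\[
 \rho_\alpha(\Pi,\beta)\ge\frac{\sqrt n}{C\log n},\qquad\alpha=\{1,\ldots,n/2\}.
\]
\end{proposition}
\begin{proof}
Put $m=\sqrt n$. Let $d_1,\ldots,d_n$ be the points $(a+\ii a')/(4m)$, $1\le a,a'\le m$. Colour this grid as a chessboard and list the black points first. Let $A_{ij}=\beta$ for $i\ne j$ and $A_{jj}=d_j+\beta$.

The range of $\Pi$ is invariant for $QTQ^{-1}=A+O(\beta^2)$. The $d_j$ are $1/(4m)$-separated. For large $c_1$, this matrix therefore has simple spectrum, with eigenvectors $e_j+\beta\sum_{i\ne j}e_i/(d_j-d_i)+O(n^C\beta^2)$, where $C$ is independent of $c_1$. The range of $\Pi$ is spanned by the eigenvectors with $j$ in some set $\mathcal S$ of size $n/2$. Up to an error $O(n^C\beta^2)$, an off-diagonal entry $\Pi_{ij}$ has modulus $\beta/|d_i-d_j|$ if exactly one of $i,j$ is in $\mathcal S$, and is zero otherwise.

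Call a grid row or column mixed if it meets both $\mathcal S$ and its complement. If one row lies in $\mathcal S$ and another avoids it, every column is mixed. Otherwise at least $m/2$ rows are mixed. In either case, we can select at least $m/(2a_0)$ parallel mixed lines that are at least $a_0=\lceil4(1+\log n)\rceil$ grid steps apart. On each, choose two neighbouring points, exactly one of them in $\mathcal S$. They have opposite colours.

Take the submatrix of $\Pi$ with the chosen black points as rows and the chosen white points as columns. To leading order, its diagonal entries have modulus $4m\beta$, and its $(i,j)$ entry has modulus at most $4m\beta/(a_0|i-j|)$. The off-diagonal row and column sums are at most $2m\beta$. Its least singular value is thus at least $2m\beta-O(n^C\beta^2)>\beta$.
\end{proof}

\section{Regularisation with small off-diagonal ranks}\label{sec:reg}

We measure the number of singular values below $\eta>0$ by
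\[
 \nu(X,\eta)=\sum_j\frac{\eta^2}{\sigma_j(X)^2+\eta^2}.
\]
This count is additive over direct sums. By interlacing, a perturbation of rank $r$ increases it by at most $r$. Joining two blocks can therefore roughly double the count. The next lemma restores it at the price of a constant factor in $\eta$.

\begin{lemma}[Restoring the count]\label{lem:count}
Let $k\ge1$ be an integer, $q=6k$ and $0<\eta\le\gamma$. Suppose that $X\in\C^{m\times m}$ satisfies $\nu(X,\eta)\le3k$. Let $G,H\in\C^{m\times q}$ be independent standard complex Gaussian matrices, and put $Y=X+\gamma GH^*$. Then $\nu(Y,e^{-54}\eta)\le k$ with probability at least $1-2e^{-q}$.
\end{lemma}
\begin{proof}
We compare both $\det(Y^*Y+\eta^2I)$ and $|\det Y|^2$ with $\Delta=\E|\det Y|^2$.

Let $a_i(X)$ be the sum of the squared moduli of the minors of order $m-i$, with $a_m=1$ and $a_i=0$ for $i>m$. Then $\det(X^*X+\eta^2I)=\sum_ia_i(X)\eta^{2i}$. For Gaussian vectors $g,h$, expansion of each minor gives
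\[
 \E\,a_i(X+\gamma gh^*)=a_i(X)+\gamma^2(i+1)^2a_{i+1}(X),
\]
because a minor of order $m-i-1$ lies in $(i+1)^2$ minors of order $m-i$. Put $f_i=(i!)^2\gamma^{2i}a_i(X)$. Iterating $q$ times yields
\begin{equation}\label{eq:moments}
 \Delta=\sum_{j=0}^q\binom qjf_j,\qquad
 \E\det(Y^*Y+\eta^2I)=\sum_{j=0}^q\binom qj\sum_{i\ge0}\frac{(\eta/\gamma)^{2i}}{(i!)^2}f_{i+j}.
\end{equation}
The nullity of $X$ is at most $3k$, so $\Delta>0$.

The numbers $w_i=a_i(X)\eta^{2i}/\det(X^*X+\eta^2I)$ give the distribution of the size of a random set that contains $j$ independently with probability $p_j=\eta^2/(\sigma_j(X)^2+\eta^2)$. Since $2\sum_jp_j\le q$, at most $q$ indices have $p_j>1/2$. Any other index $j$ in a set can be removed, and the probability of the set is at most $2p_j$ times that of the smaller set. Summing over sets of size $i+1$ and their removable indices gives $(i+1-q)w_{i+1}\le qw_i$. Therefore $w_{q+t}\le w_qq^t/t!$.

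In \eqref{eq:moments}, a term with $i+j=q+t>q$ has $i\ge t$. Using $\eta\le\gamma$ and $f_q\le\Delta$, we obtain
\[
 \frac{(\eta/\gamma)^{2i}}{(i!)^2}f_{q+t}
 \le\binom{q+t}t^2\frac{q^t}{t!}f_q\le4^q\frac{(4q)^t}{t!}\Delta .
\]
For each $j$, the terms with $i+j\le q$ sum to at most $3\Delta$. Hence
\begin{equation}\label{eq:upperdet}
 \E\det(Y^*Y+\eta^2I)\le8^qe^{4q}\Delta\le e^{7q}\Delta .
\end{equation}

For the lower bound, we begin with a scalar estimate. Let $g$ be a standard complex Gaussian, and let $|x|^2+y^2=1$ with $y>0$. Since $1\le|x+yg|+y(1+|g|)$,
\[
 \E|x+yg|^{-1}\le1+\E\frac{1+|g|}{|g+x/y|}\le1+2+4<e^2 .
\]
The last two terms come from the regions $|g+x/y|\ge1$ and $|g+x/y|<1$. The bound is trivial for $y=0$.

Reveal the $2q$ columns of $G$ and $\overline H$ one at a time. Let $\Delta_i$ be the conditional mean of $|\det Y|^2$ after $i$ steps. The determinant is affine in the next column $g$. Thus $\Delta_i=\|v+\mathcal Lg\|^2$, where the norm is that of $L^2$ in the unrevealed columns and $\mathcal L$ is linear. A singular value decomposition of $\mathcal L$ expresses $\Delta_i/\Delta_{i-1}$ as a convex combination of variables $|x+yg'|^2$ of the form just considered. By convexity, the conditional mean of $(\Delta_{i-1}/\Delta_i)^{1/2}$ is at most $e^2$. Consequently,
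\begin{equation}\label{eq:lowerdet}
 \E\bigl(\Delta^{1/2}/|\det Y|\bigr)\le e^{4q}.
\end{equation}

Apply Markov's inequality to \eqref{eq:upperdet} and \eqref{eq:lowerdet}. With probability at least $1-2e^{-q}$,
\[
 \sum_j\log\Bigl(1+\frac{\eta^2}{\sigma_j(Y)^2}\Bigr)
 =\log\frac{\det(Y^*Y+\eta^2I)}{|\det Y|^2}\le8q+10q=108k .
\]
Concavity gives $\log(1+x)\ge108\min\{1,e^{-108}x\}$ for $x\ge0$. The left side is therefore at least $108\,\nu(Y,e^{-54}\eta)$.
\end{proof}

Let $A_0$ satisfy $\|A_0\|\le3/2$ and $\rho_\alpha(A_0,0)\le2r$ for all $\alpha$. Set $k=2r+\lceil C_1\Lambda\rceil$ and $q=6k$, where $C_1$ is a large universal constant. Let $\gamma$ be $\delta p/(80qn^2(L+1))$ rounded down to a power of two. For each interval $\alpha$ of positive level, let $G_\alpha,H_\alpha\in\C^{n\times q}$ have standard complex Gaussian entries in the rows of $\alpha$ and zeros elsewhere. Let $G,H\in\C^{n\times q}$ be two further Gaussian matrices. All these entries are independent. Define
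\begin{equation}\label{eq:M}
 M_1=A_0+\gamma\sum_\alpha G_\alpha H_\alpha^*,\qquad M=M_1+\gamma GH^* .
\end{equation}
At most $L+1$ of the added terms fail to commute with a given $E_\alpha$. Thus
\begin{equation}\label{eq:s}
 \rho_\alpha(M,0)\le s:=\min\{n,\,2r+2q(L+1)\}=\Ot(r).
\end{equation}

\begin{proposition}[Regularised input]\label{prop:reg}
There is a bound $B=N^C$ such that, with probability at least $1-p/2$,
\begin{equation}\label{eq:good}
 \|M-A_0\|\le\delta/(8n),\qquad\|M\|\le2,\qquad\kappa_V(M)\le B,\qquad\gap(M)\ge1/B .
\end{equation}
\end{proposition}
\begin{proof}
We have $\E\|M-A_0\|\le\gamma qn(L+1)$, so the first two bounds fail with probability at most $p/10$.

Fix $z\in\C$. For an interval $\alpha$ of level $\ell$, let $X_\alpha$ be the block $(A_0-zI)_{\alpha\alpha}$ together with the terms of $M_1$ attached to $\alpha$ and its descendants. On level zero, $\nu(X_\alpha,\gamma)\le1\le k$. On higher levels, $X_\alpha$ is the direct sum of its children, plus a matrix of rank at most $2r\le k$, plus a fresh Gaussian term. Lemma~\ref{lem:count} gives $\nu(X_\alpha,e^{-54\ell}\gamma)\le k$ inductively. There are at most $2n$ intervals of positive level. Put $\eta=e^{-54L}\gamma$, which is inverse polynomial. Except with probability $4ne^{-q}$, at most $2k$ singular values of $M_1-zI$ are at most $\eta$. Let $\mathcal V$ be their right singular subspace.

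We next show that $H$ detects this subspace for every $z$ at once. By Markov's inequality and Lemma~\ref{lem:dense}, there is a polynomial $\beta\ge1$ such that all $\min\{n,q\}$ singular values of $H$ lie in $[1/\beta,\beta]$, except with probability $p/10$. For fixed $z$, the restriction of $H^*$ to $\mathcal V$ contains three independent square Gaussian blocks. For $0<t_0\le1$, it therefore has least singular value at least $t_0$, except with probability $(nt_0)^6$. Write a unit vector $x\in\ker H^*$ as $x_1+x_2$, with $x_1\in\mathcal V$ and $x_2\perp\mathcal V$. Then $t_0\|x_1\|\le\beta\|x_2\|$, so
\[
 \|(M_1-zI)x\|\ge\eta\|x_2\|\ge2\mu,\qquad\mu=\eta t_0/(4\beta).
\]
Take a union bound over a $\mu$-net of $\{|z|\le3\}$. The failure probability is $O(\mu^{-2}(n^6t_0^6+ne^{-q}))$. An inverse-polynomial $t_0$ makes the first term at most $p/20$. A large $C_1$ does the same for the second, since $\mu^{-1}$ grows only polynomially with $q$. We obtain
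\begin{equation}\label{eq:observable}
 \|(M_1-zI)x\|\ge\mu\|x\|\qquad(x\in\ker H^*,\ |z|\le3).
\end{equation}

Condition on $M_1$ and $H$. Choose an orthonormal basis consisting of a basis of $\ker H^*$ followed by left singular vectors of $H$. The images of the latter vectors under $M-zI$ are independent shifted Gaussian vectors, with entry variances at least $(\gamma/\beta)^2\ge\mu^2$. We call them the random columns.

Suppose that $\|M\|\le2$, $|z|\le3$ and $\|(M-zI)v\|\le t\le\mu/2$ for a unit vector $v$. Let $v_1$ be the component of $v$ in the range of $H$. Then \eqref{eq:observable} gives $\mu(1-\|v_1\|)\le\mu/2+5\|v_1\|$, so $\|v_1\|\ge\mu/12$. Some random column is therefore within $12\sqrt n\,t/\mu$ of the span of the other $n-1$ images. If $\sigma_{n-1}(M-zI)\le t$, we may choose $v$ with last coordinate zero, and the span then involves only $n-2$ images. The Gaussian density bound and a union over columns give, with $\Theta=12n/\mu^2$,
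\begin{equation}\label{eq:tails}
\begin{aligned}
 \Prob\{\sigma_n(M-zI)\le t,\ \|M\|\le2\}&\le(\Theta t)^2,\\
 \Prob\{\sigma_{n-1}(M-zI)\le t,\ \|M\|\le2\}&\le(\Theta t)^4 .
\end{aligned}
\end{equation}
For $t>\mu/2$ these bounds are trivial.

Continue on the event $\|M\|\le2$. If two eigenvalues are within $g\le1$ of each other, both are within $2g$ of a point $z$ in a $g$-net of $\{|z|\le2\}$. Weyl's product inequality gives $\sigma_n\sigma_{n-1}\le4g^2$ for $M-zI$. Thus $\sigma_n\le2g^{4/3}$ or $\sigma_{n-1}\le2g^{2/3}$. By \eqref{eq:tails}, the total probability is $O(\Theta^4g^{2/3})$. This is at most $p/10$ for an inverse-polynomial $g$. In particular, the spectrum is almost surely simple.

Let $P_i$ be the spectral projectors of $M$. As $t\to0$, the area of $\{z:\sigma_n(M-zI)\le t\}$, divided by $\pi t^2$, tends to $\sum_i\|P_i\|^2$. Integrating \eqref{eq:tails} and applying Fatou's lemma gives
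\[
 \E\Bigl[\mathbf 1_{\{\|M\|\le2\}}\sum_i\|P_i\|^2\Bigr]\le9\Theta^2 .
\]
An eigenbasis with unit columns shows that $\kappa_V(M)^2\le n\sum_i\|P_i\|^2$. Markov's inequality gives a polynomial bound outside a last event of probability $p/10$.
\end{proof}

\section{Compression and inversion}\label{sec:compress}

A \emph{telescopic representation} consists of block diagonal matrices $U_\ell$ and $D_\ell$, $0\le\ell\le L$, with one block for each interval $\alpha$ of level $\ell$. The block $U_\alpha$ is $m_\alpha\times k_\alpha$, with $k_\alpha\le m_\alpha$, and $D_\alpha$ is $m_\alpha\times m_\alpha$. On level zero $m_\alpha=1$. On higher levels, $m_\alpha$ is the sum of the values of $k$ at the children. The represented matrix is
\begin{equation}\label{eq:telescopic}
 \widetilde X=\sum_{\ell=0}^LW_\ell D_\ell W_\ell^*,\qquad W_0=I,\quad W_\ell=U_0\cdots U_{\ell-1}.
\end{equation}
Its \emph{size} is $\sum_\alpha m_\alpha^2\le n+2\sum_\alpha k_\alpha^2$. The terms up to the level of $\alpha$ commute with $E_\alpha$. The others share $k_\alpha$ basis vectors on $\alpha$. Hence, exactly,
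\begin{equation}\label{eq:exactrank}
 \rho_\alpha(\widetilde X,0)\le2k_\alpha .
\end{equation}
In our representations $U_\alpha^*U_\alpha-I$ is negligible, so $\|W_\ell\|\le2$, and $D_\ell$ has polynomial norm. By nested multiplication, $\widetilde X$ and $\widetilde X^*$ can be applied with negligible error in time proportional to the size.

\begin{lemma}[Compression]\label{lem:compress}
Let $X\in\C^{n\times n}$ have polynomial norm and let $\varepsilon$ be inverse polynomial. With either form of access below, one can compute, with high probability, a telescopic $\widetilde X$ such that
\[
 \|\widetilde X-X\|\le\varepsilon,\qquad k_\alpha\le\rho_\alpha:=\rho_\alpha\bigl(X,\varepsilon/(Cn^3)\bigr).
\]
Put $\rho=1+\max_\alpha\rho_\alpha$ and $S=n+\sum_\alpha\rho_\alpha^2$.
\begin{enumerate}
\item If $X$ and $X^*$ can be applied with negligible error in $t$ operations, the work is $\Ot(\rho(t+S))$.
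\item If $X=FG^*$ for stored $F,G\in\C^{n\times d}$ of polynomial norm, the work is $\Ot(S(\rho+d))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau=\varepsilon/(80n^2)$. Suppose that $W_\ell$ has been constructed, and let $X_\ell=W_\ell^*XW_\ell$, partitioned by the intervals of level $\ell$. Set
\[
 K_\alpha=\bigl[(X_\ell)_{\alpha\alpha^c},\ (X_\ell^*)_{\alpha\alpha^c}\bigr].
\]
Since $W_\ell$ is block diagonal and $\|W_\ell\|\le2$, at most $\rho_\alpha(X,e)$ singular values of $K_\alpha$ exceed $8e$, for any $e>0$.

Number the intervals on this level in binary. Let $E_{i,v}$ select those whose $i$th digit is $v\in\{0,1\}$, and draw a fresh sketch $\Omega$. For each $\alpha$ with $m_\alpha>0$ and each $i$, let $v$ differ from the $i$th digit of $\alpha$. Take the rows at $\alpha$ and the first $w(m_\alpha)$ columns of $X_\ell E_{i,v}\Omega$ and $X_\ell^*E_{i,v}\Omega$. Concatenate these blocks over $i$ and divide by $\sqrt{w(m_\alpha)}$ to obtain $Y_\alpha$. The masks never select $\alpha$, and they select each other interval between one and $L$ times. Lemma~\ref{lem:sketch} therefore gives
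\[
 \tfrac12K_\alpha K_\alpha^*\preceq Y_\alpha Y_\alpha^*\preceq2L\,K_\alpha K_\alpha^* .
\]
Apply Lemma~\ref{lem:range} to $Y_\alpha$ with threshold $\tau$ and call the result $U_\alpha$. It satisfies $\|(I-U_\alpha U_\alpha^*)K_\alpha\|\le3\tau$ and has at most $\rho_\alpha$ columns. At the root we take $k_\alpha=0$.

Put $E=U_\ell U_\ell^*$ and $Z_\ell=X_\ell-EX_\ell E$. If $X'$ is the block off-diagonal part of $X_\ell$, that of $Z_\ell$ is $(I-E)X'+EX'(I-E)$. Its norm is at most $9\sqrt n\,\tau$. Let $J$ be the vertical stack of the identity matrices of orders $m_\alpha$, padded on the right with zeros. Then $\|J\|\le\sqrt n$. Define $D_\alpha$ from the rows at $\alpha$ and the first $m_\alpha$ columns of the computed $Z_\ell J$. This gives $\|Z_\ell-D_\ell\|\le20n\tau$. The identity $X=\sum_\ell W_\ell Z_\ell W_\ell^*$ is exact for the stored bases. Since $L+1\le n$,
\[
 \|X-\widetilde X\|\le4(L+1)\cdot20n\tau\le\varepsilon .
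\]

We have $m_\alpha\le2\rho$ and $\sum_\alpha m_\alpha^2\le2S$, so range extraction costs $\Ot(\rho S)$. With the first form of access, each level takes $\Ot(\rho)$ applications of $X_\ell$ and $X_\ell^*$, at cost $O(t+S)$ each.

With the second, maintain $W_\ell^*F$ and $W_\ell^*G$, at total cost $O(Sd)$. Multiplying the adjoint of either by a masked sketch costs $\Ot(dn)$. Multiplying it by $J$ or $EJ$ costs $O(dS)$, because these matrices have $O(S)$ nonzero entries. We then need only $m_\alpha$ rows and $\Ot(m_\alpha)$ columns of each product at $\alpha$. These cost $\Ot(dm_\alpha^2)$, and summation proves the bound.
\end{proof}

\begin{lemma}[Inversion]\label{lem:inverse}
Let $\|X\|,\|X^{-1}\|\le\beta$ for a known polynomial $\beta$. Suppose that $\rho_\alpha(X,0)\le\rho$ for all $\alpha$, where $\rho\ge1$, and that $n+\sum_\alpha\rho_\alpha(X,0)^2\le S$. Suppose also that $X$ and $X^*$ can be applied with negligible error in $\Ot(S)$ operations. After $\Ot(\rho S)$ operations of preparation, the same is true of $X^{-1}$ and its adjoint, with high probability.
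\end{lemma}
\begin{proof}
Put $H_t=X^*X+tI$. Let $t$ take the values $\beta^2,\beta^2/2,\beta^2/4,\ldots$ until it is at most $\beta^{-2}$, and then the value zero. For each of these $O(\Lambda)$ values we maintain a preconditioner $R$ with $\|I-RH_t\|\le3/4$. Initially $R=I/(2\beta^2)$.

The iteration $x\leftarrow x+R(y-H_tx)$ contracts the error by $3/4$. Its rounding error in one step is a negligible multiple of $\|x\|+\|y\|$. Thus $O(\Lambda)$ steps apply the exact inverse $H_t^{-1}$ with negligible error, however $R$ was obtained. By \eqref{eq:leibniz}, $\rho_\alpha(H_t^{-1},0)\le2\rho_\alpha(X,0)$. Lemma~\ref{lem:compress} now gives a telescopic $R'$ of size $O(S)$ with $\|R'-H_t^{-1}\|\le1/(8\beta^2)$, in $\Ot(\rho S)$ operations. For the next value $t'$,
\[
 \|I-R'H_{t'}\|\le(t-t')\|H_t^{-1}\|+\|H_{t'}\|/(8\beta^2)\le\tfrac12+\tfrac14 .
\]
At $t=0$, use $X^{-1}=H_0^{-1}X^*$ and $(X^*)^{-1}=XH_0^{-1}$.
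\end{proof}

\section{Eigenvectors by spectral subdivision}\label{sec:eig}

From now on $A_0$ is a telescopic matrix of size $\Ot(nr)$, and $M$ is the matrix \eqref{eq:M} formed with exact Gaussians. The sampled factors let us apply $M$ and $M^*$ with negligible error in $\Ot(nr)$ operations. Since $\rho_\alpha(M,0)^2\le2|\alpha|s$, Lemma~\ref{lem:inverse} applies, with $\rho=s$ and $S=\Ot(ns)$, to any bounded shift of $M$ whose inverse has polynomial norm.

\begin{proposition}[Eigenvectors of the regularised input]\label{prop:eig}
Assume \eqref{eq:good}, and let $\lambda_i,P_i$ be the eigenvalues and spectral projectors of $M$. In $\Ot(n^2r)$ operations one can compute, with high probability, numbers $\widehat\lambda_i$ and vectors $x_i,y_i$ of polynomial norm such that $\widehat\lambda_i-\lambda_i$ and $x_iy_i^*-P_i$ are negligible for all $i$.
\end{proposition}
\begin{proof}
Begin with the square $[-2,2]+\ii[-2,2]$. For a square with centre $c$ and side $h$, draw $a\in[2h,3h]$ and $\xi\in[3,4]$ uniformly from fine meshes, using $O(\Lambda)$ bits. Define
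\[
 \psi(z)=\frac1{1-((z-c)/a)^K}=\frac1K\sum_{\zeta^K=1}\frac{a\zeta}{c+a\zeta-z},
 \qquad\phi(z)=(z-\xi)\psi(z),\qquad\Phi=\phi(M),
\]
where $K=O(\Lambda)$ is chosen below. Only squares with $h\ge1/(24B)$ will occur. With high probability, the circle $|z-c|=a$ is thus at inverse-polynomial distance from the spectrum. After $\Ot(ns^2)$ operations, Lemma~\ref{lem:inverse} lets us apply $\Phi$ with negligible error at cost $\Ot(ns)$.

Let $\lambda$ be an eigenvalue in the square. Then $|\psi(\lambda)|\ge1/2$ and $|\phi(\lambda)|\ge1/2$. For any other eigenvalue $\lambda'$,
\[
 \phi(\lambda)-\phi(\lambda')=(\lambda-\lambda')\psi(\lambda)+(\lambda'-\xi)\bigl(\psi(\lambda)-\psi(\lambda')\bigr).
\]
If $|\psi(\lambda)-\psi(\lambda')|\le1/(24B)$, this has modulus at least $1/(4B)$. Otherwise it is an affine function of $\xi$ with slope of modulus at least $1/(24B)$. With high probability, $\phi(\lambda)$ is therefore at distance at least $g$ from zero and from every other $\phi(\lambda')$. Here $g$ is inverse polynomial and independent of $K$. Choose an inverse-polynomial $\tau$ much smaller than $(g/(nB^2))^2$. Then choose $K$ so that $12B\sqrt n\,2^{-K}<\tau/4$.

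Draw a sketch with $w=w(s+1)$ columns, and apply Lemma~\ref{lem:range} to $Y=\Phi\Omega/\sqrt w$ with threshold $\tau$. If the resulting $U$ has more than $s$ columns, divide the square into four. Outside $|z-c|\le6h$, every eigenvalue satisfies $|\phi|\le12\cdot2^{-K}$, and $\|\Omega\|\le\sqrt{nw}$. A square is thus divided only if this disc contains more than $s$ eigenvalues. There are $O(n/s)$ such squares of each size, and none with $12h<1/B$. We visit $O(n\Lambda/s)$ squares in all.

Suppose that the square is not divided. Then $\sigma_{s+1}(Y)\le2\tau$, where singular values beyond the $n$th are zero. Let $\Phi_1$ consist of the leading $s+1$ terms of a singular value decomposition of $\Phi$. Lemma~\ref{lem:sketch}, applied to its row space, gives $\sigma_{s+1}(\Phi)\le3\tau$ and
\[
 \|(I-UU^*)\Phi_1\|\le\sqrt2\,\|(I-UU^*)\Phi_1\Omega\|/\sqrt w=O(\sqrt n\,\tau).
\]
Hence $\|(I-UU^*)\Phi\|=O(\sqrt n\,\tau)$. Compute a dense Schur decomposition $U^*\Phi U\approx ZRZ^*$ with negligible error. In an orthonormal basis whose first vectors differ negligibly from $UZ$, the matrix $\Phi$ is within $O(\sqrt n\,\tau)$ of
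\[
 \begin{pmatrix}R&*\\0&0\end{pmatrix}.
\]
By Bauer--Fike and continuity, for each $\lambda$ in the square exactly one diagonal entry $R_{jj}$ lies within $O(B\sqrt n\,\tau)$ of $\phi(\lambda)$.

For each diagonal entry of $R$, compute an eigenvector $v$ by back substitution, skipping the entry if a zero pivot occurs. Triangular solves are backward stable \cite[Chapter~8]{Higham}, so $\|(R-R_{jj}I)v\|/\|v\|$ is negligible regardless of conditioning. Normalise $UZv$ to obtain a candidate $x$. For the entry matched with $\lambda$, we have $\|\Phi x-\phi(\lambda)x\|=O(B\sqrt n\,\tau)$. Expansion in the eigenbasis places $x$ within $O(B^2\sqrt n\,\tau/g)$ of the eigenspace of $\lambda$.

Accept a candidate if $\|Mx-(x^*Mx)x\|\le\sqrt\tau$. By the choice of $\tau$, every eigenvalue has an accepted candidate. Conversely, by \eqref{eq:good}, every accepted candidate has $x^*Mx$ within $O(B\sqrt\tau)$ of an eigenvalue and lies within $O(B^2\sqrt\tau)$ of its eigenspace. The gap lets us remove duplicates by pairwise comparison of the $\Ot(n)$ candidates.

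Repeat for $M^*$, match conjugate eigenvalues, and scale each left eigenvector $y_i$ so that $y_i^*x_i=1$. The divisor has modulus at least $1/(2B)$. Since $\tau$ may be any sufficiently small fixed power of $1/N$, the errors are negligible. Each square costs $\Ot(ns^2)$ operations, which gives $\Ot(n^2s)$ in total.
\end{proof}

\section{From projectors to Schur vectors}\label{sec:algorithm}

We divide the spectrum into parallel strips of $d=\lceil\sqrt{nr}\,\rceil$ eigenvalues, with a possibly smaller last strip. There are $J=\lceil n/d\rceil=O(\sqrt{n/r})$ strips. This width balances the cost $\Ot((nr)^{3/2})$ of preparing one orthogonal projector against the cost $\Ot(d^3)$ of one dense Schur decomposition. A \emph{dyadic union} is a union of strips whose numbers form a dyadic interval of $\{1,\ldots,J\}$.

\begin{algorithm}[Schur vectors]\label{alg:schur}
The input is $A,r,\delta,p$.
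\begin{enumerate}
\item Compress $A=AI^*$ with tolerance $\delta/(8n)$ to obtain $A_0$. Sample the factors in \eqref{eq:M}.
\item Compute $\widehat\lambda_i,x_i,y_i$ by Proposition~\ref{prop:eig}.
\item Draw a uniform angle $\theta$, sort by $\Re(e^{-\ii\theta}\widehat\lambda_i)$, and form the strips. For each dyadic union $\mathcal U$, compress $\sum_{i\in\mathcal U}x_iy_i^*$ from its factors, with tolerance $\varepsilon$. Accept $\theta$ if this finishes within a cap of $\Ot(n^2r)$ operations and every size is at most $S=\Ot(nr)$. Try at most $\lceil\log_2(8/p)\rceil$ angles.
\item For $1\le j\le J$, express the first $j$ strips as $O(L)$ disjoint dyadic unions. Let $\widetilde P_j$ be the sum of their compressed matrices. Use Lemma~\ref{lem:inverse} to prepare
\[
 \widetilde\Pi_j=\widetilde P_j(\widetilde P_j+\widetilde P_j^*-I)^{-1}.
\]
Put $\widetilde\Pi_0=0$ and $\widetilde\Delta_j=\widetilde\Pi_j-\widetilde\Pi_{j-1}$.
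\item For each $j$, draw a sketch $\Omega_j$ with $w(d)$ columns. Apply Lemma~\ref{lem:range}, with threshold $1/4$ and Gram matrix $\Omega_j^*\widetilde\Delta_j\Omega_j$, to obtain $F_j$. Compute a dense Schur decomposition
\[
 F_j^*\Omega_j^*\widetilde\Delta_jM\widetilde\Delta_j\Omega_jF_j\approx Z_jT_jZ_j^* .
\]
Form $Q_j=\widetilde\Delta_j\Omega_j(F_jZ_j)$ one column at a time.
\item Return $Q=[Q_1,\ldots,Q_J]$ and the diagonal entries of $T_1,\ldots,T_J$.
\end{enumerate}
\end{algorithm}

The order of multiplication in Step~5 matters. A dense product of an $n\times d$ matrix with a $d\times d$ matrix would use the whole work allowance on one strip.

Let $\Pi_j$ be the exact orthogonal projector onto the invariant subspace of $M$ for the first $j$ strips. Put $\Pi_0=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

\begin{proposition}[Compressed invariant subspaces]\label{prop:flag}
Assume \eqref{eq:good}. Outside an event of probability $p/8$, the following hold with high probability. Step~3 accepts an angle, and Steps~3 and~4 take $\Ot(n^2r)$ operations. For every $j$, the error $\widetilde\Pi_j-\Pi_j$ is negligible, $\widetilde\Pi_j$ can be applied with negligible error in $\Ot(nr)$ operations, and
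\begin{equation}\label{eq:flagranks}
 \sum_\alpha\rho_\alpha(\widetilde\Pi_j,0)^2=\Ot(nr).
\end{equation}
\end{proposition}
\begin{proof}
Couple each sampled angle to a continuous uniform $\theta$, with negligible error. Since $\Prob\{|\cos\theta|<t\}\le t$, the numbers $\Re(e^{-\ii\theta}\lambda_i)$ are $t/B$-separated except with probability $n^2t$. With high probability, all trials therefore have inverse-polynomial separation. The computed order is then the exact one. Lines midway between consecutive strips satisfy the distance condition of Theorem~\ref{thm:ranks}, after a polynomial enlargement of $B$.

The spectral projector $P_{\mathcal U}$ of a dyadic union is a difference of two half-plane projectors. Apply Theorem~\ref{thm:ranks} with one third of the rank tolerance $\varepsilon/(Cn^3)$ in Lemma~\ref{lem:compress}. Run Step~2 so that $\sum_{i\in\mathcal U}x_iy_i^*$ is within the same distance of $P_{\mathcal U}$. Then every compression has $k_\alpha\le2\varrho_\alpha(\theta)$. Since $\sum_\alpha|\alpha|=n(L+1)$, \eqref{eq:meansquare} and Markov's inequality give
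\[
 \sum_\alpha\varrho_\alpha(\theta)^2=O(ns\Lambda^6)
\]
with probability at least $1/2$. This one event controls all the unions. On it, every size is at most a suitable $S=\Ot(nr)$. There are $O(J)$ unions, with $O(nL)$ eigenvalues in total, so the work is
\[
 \sum_{\mathcal U}\Ot\bigl(S(\sqrt S+|\mathcal U|)\bigr)=\Ot(JS^{3/2}+nS)=\Ot(n^2r).
\]
These bounds define the caps in Step~3. All trials miss the event with probability at most $p/8$.

The error bound of Lemma~\ref{lem:compress} does not depend on the ranks, so it holds for whichever angle is accepted. Thus $\widetilde P_j$ is within $O(L\varepsilon)$ of the spectral projector for the first $j$ strips, whose norm is at most $B$. By \eqref{eq:KS}, the matrix inverted in Step~4 has inverse of norm at most two, and $\|\widetilde\Pi_j-\Pi_j\|=O(BL\varepsilon)$. This is negligible, since $\varepsilon$ may be any sufficiently small fixed power of $1/N$.

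By \eqref{eq:exactrank} and the size test, $\sum_\alpha\rho_\alpha(\widetilde P_j,0)^2=O(L^2S)$. Lemma~\ref{lem:inverse} therefore costs $\Ot(S^{3/2})$ for each $j$ and gives the application bound. Finally, \eqref{eq:leibniz} gives $\rho_\alpha(\widetilde\Pi_j,0)\le3\rho_\alpha(\widetilde P_j,0)$, which proves \eqref{eq:flagranks}.
\end{proof}

\begin{proposition}[Global backward error]\label{prop:global}
Assume \eqref{eq:good} and the conclusions of Proposition~\ref{prop:flag}. Step~5 takes $\Ot(n^2r)$ operations. With high probability, $Q$ is square and the following matrices are negligible:
\[
 Q^*Q-I,\qquad Q_jQ_j^*-\Delta_j,\qquad Q_j^*MQ_j-T_j,\qquad Q_i^*MQ_j\quad(i>j).
\]
\end{proposition}
\begin{proof}
The $\Delta_j$ are mutually orthogonal projectors with sum $I$ and ranks $d_j\le d$. Invariance gives $\Delta_iM\Delta_j=0$ for $i>j$. By Lemma~\ref{lem:sketch}, $Y_j=\Delta_j\Omega_j$ has exactly $d_j$ nonzero singular values, each at least one. Its Gram matrix is $\Omega_j^*\Delta_j\Omega_j$, which Step~5 computes with negligible error.

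Lemma~\ref{lem:range} returns at most $d_j$ columns. It cannot return fewer, since its residual is at most $1/2$. Thus $Y_jF_j$ differs negligibly from an orthonormal basis for the range of $\Delta_j$. The dense routine receives $(Y_jF_j)^*M(Y_jF_j)$ with negligible error, and the stored $Q_j$ differs negligibly from $Y_jF_jZ_j$. All four assertions follow.

For each strip, we apply $\Omega_j$, $\Omega_j^*$, $\widetilde\Delta_j$ and $M$ to $\Ot(d)$ vectors, at cost $\Ot(nr)$ each. The remaining work involves matrices of order $\Ot(d)$. The total is $\Ot(J(dnr+d^3))=\Ot(n^2r)$.
\end{proof}

\section{The triangular factor}\label{sec:T}

It remains to form the blocks $Q_i^*(MQ_j)$ for $i<j$. We compress the rows of both factors, so that each inner product passes through small nested bases.

\begin{proposition}[Blocks above the diagonal]\label{prop:T}
Assume the conclusions of Propositions~\ref{prop:flag} and~\ref{prop:global}, and let $\omega$ be as in Theorem~\ref{thm:T}. With high probability, all blocks $Q_i^*MQ_j$ can be computed with negligible error in $\Ot(n^2r+(n/r)(nr)^{\omega/2})$ operations.
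\end{proposition}
\begin{proof}
Fix an inverse-polynomial $\tau$, and make the errors in Propositions~\ref{prop:flag} and~\ref{prop:global} much smaller than $\tau^2$. Write $\Delta=\Delta_j$. If $\sigma^2$ runs over the eigenvalues of $\Delta_{\alpha\alpha}$, the eigenvalues of
\[
 \Delta_{\alpha\alpha^c}(\Delta_{\alpha\alpha^c})^*=\Delta_{\alpha\alpha}-\Delta_{\alpha\alpha}^2
\]
are $\sigma^2(1-\sigma^2)$. At most $2\tr\Delta_{\alpha\alpha}$ values have $\sigma^2\ge1/2$. Each other value gives a singular value of $\Delta_{\alpha\alpha^c}$ of size at least $\sigma/\sqrt2$. Hence the number of singular values of $E_\alpha Q_j$ above $\tau/12$ is at most $\rho_\alpha(\widetilde\Delta_j,0)+2\tr\Delta_{\alpha\alpha}$.

On each level the traces are nonnegative and sum to at most $d$, so their squares sum to $O(nr)$. With \eqref{eq:flagranks}, the squares of these singular value counts sum to $\Ot(nr)$. The same holds for $E_\alpha MQ_j$ at threshold $\tau/6$, because it differs from $E_\alpha ME_\alpha Q_j$ by a matrix of rank at most $\min\{s,|\alpha|\}$.

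Let $F_0$ be either $Q_j$ or $MQ_j$. For $\ell=0,\ldots,L$, multiply each block row $\alpha$ of $F_\ell$ by a sketch with $w(m_\alpha)$ columns, divided by $\sqrt{w(m_\alpha)}$. Apply Lemma~\ref{lem:range} with threshold $\tau$ to obtain $U_\alpha$, and put $F_{\ell+1}=U_\ell^*F_\ell$. Each block row loses at most $3\tau$, so
\[
 \|F_0-U_0\cdots U_LF_{L+1}\|=O(L\sqrt n\,\tau).
\]
Moreover, $k_\alpha$ is at most the number of singular values of $E_\alpha F_0$ above $\tau/6$. Thus $\sum_\alpha m_\alpha^2=\Ot(nr)$. The construction costs $\Ot(dnr)$ for one matrix and $\Ot(n^2r)$ for all strips.

Now take the representations of $Q_i$ and $MQ_j$, marking the second with primes. Starting from $G_0=I$, compute the block diagonal matrices $G_{\ell+1}=U_\ell^*G_\ell U_\ell'$. Then $F_{L+1}^*G_{L+1}F'_{L+1}$ approximates $Q_i^*MQ_j$ within $O(L\sqrt n\,\tau)$. The basis factors have norms at most one plus a negligible term, so rounding errors add over the levels. Since $\omega\ge2$, the work is bounded by a constant times
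\[
 d^\omega+\sum_\alpha(m_\alpha+m'_\alpha)^\omega
 \le d^\omega+\Bigl(\sum_\alpha(m_\alpha+m'_\alpha)^2\Bigr)^{\omega/2}=\Ot\bigl((nr)^{\omega/2}\bigr).
\]
There are $O(n/r)$ pairs of strips.
\end{proof}

\section{Precision, probability, and work}\label{sec:completion}

\subsection{Choice of tolerances}

We choose the parameters in the following order.
\begin{enumerate}
\item The regularisation parameters, the bound $B$, and the random separation margins in Propositions~\ref{prop:eig} and~\ref{prop:flag}. The number of squares and angles that require a margin is independent of the later choices.
\item The threshold in Proposition~\ref{prop:T} and the accuracy required in Proposition~\ref{prop:global}.
\item The compression tolerance $\varepsilon$ of Step~3, and with it the caps in that step.
\item The eigenvector threshold and the filter degree in Proposition~\ref{prop:eig}.
\item The sketch widths, the accuracies of the dense kernel and sampler, the iteration counts in Lemma~\ref{lem:inverse}, and finally $b$.
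\end{enumerate}
Each tolerance need only be smaller than a fixed polynomial expression in $1/N$ and the earlier tolerances. None is tightened from one tree level, square or strip to the next. All are therefore fixed powers of $N$, and $b=O(\Lambda)$ suffices. Rounding the input is one more negligible error.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:T}}

By \eqref{eq:hyp} and Lemma~\ref{lem:compress}, Step~1 gives $k_\alpha\le\min\{r,|\alpha|\}$. Thus $A_0$ has size $\Ot(nr)$ and is computed in $\Ot(n^2r)$ operations. It satisfies $\|A_0\|\le3/2$ and $\rho_\alpha(A_0,0)\le2r$, as required in Section~\ref{sec:reg}.

Regularisation fails with probability at most $p/2$, and the choice of angle contributes at most $p/8$. There are polynomially many other random events. Each has high probability conditional on the preceding computation, and we make their failure probabilities sum to at most $p/4$. The total is below $p$.

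On the remaining event, $\|A-M\|\le\delta/(4n)$. Let $T$ be as in Theorem~\ref{thm:main}. By Proposition~\ref{prop:global}, $Q^*AQ-T$ differs negligibly from the lower triangular part of $Q^*(A-M)Q$, including its diagonal. Passing through the Frobenius norm bounds this part by $\sqrt n\,\|Q\|^2\|A-M\|$. Since $Q$ is square and $Q^*Q-I$ is negligible, \eqref{eq:target} follows.

For Theorem~\ref{thm:T}, assemble $T$ from the diagonal blocks $T_j$ and the blocks of Proposition~\ref{prop:T} with $i<j$, storing exact zeros below the diagonal. Then $M-QTQ^*$ is negligible, and \eqref{eq:target} again follows.

Propositions~\ref{prop:eig}, \ref{prop:flag}, \ref{prop:global} and~\ref{prop:T} give the stated work on the good event. Impose this bound as an operation cap. Return $Q=I$ and zeros for the other outputs if the cap is reached, no angle is accepted, or an operation is undefined. The work bound then holds on every execution.\qed

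\subsection{Toeplitz and Hankel matrices}

\begin{proof}[Proof of Corollary~\ref{cor:toeplitz}]
The banded case is immediate. Let $A$ be Toeplitz plus Hankel, and let $S_0$ have ones on the first subdiagonal and superdiagonal and zeros elsewhere. The commutator $[S_0,A]$ vanishes outside its first and last rows and columns. It has rank at most four and norm at most four.

The symmetric orthogonal sine transform $F$ diagonalises $S_0$. The eigenvalues $\xi_j=2\cos(j\pi/(n+1))$ are monotone, with gaps at least $1/(Cn^2)$. For $i\ne j$,
\[
 (FAF)_{ij}=\frac{(F[S_0,A]F)_{ij}}{\xi_i-\xi_j}.
\]
Cut the indices between $k$ and $k+1$, and put $\xi_*=(\xi_k+\xi_{k+1})/2$. Divide the rows on one side into $O(\log n)$ groups of the form $h\le|\xi_i-\xi_*|<2h$. For columns on the other side, the expansion of $1/(\xi_i-\xi_j)$ about the centre of such a group has ratio at most $1/3$. Keeping $O(\Lambda)$ terms approximates either off-diagonal block, with negligible error, by a matrix of rank $O(\Lambda\log n)$.

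Each $E_\alpha$ is a difference of two projectors onto initial segments. Hence $FAF$ satisfies \eqref{eq:hyp}, with $\delta/2$ in place of $\delta$, for some $r=O(\Lambda\log n)$ with $r\le n$. A sine transform of any length can be applied with negligible error in $\Ot(n)$ operations, by Bluestein's reduction to a convolution and the radix-two FFT \cite{Bluestein}, \cite[Chapter~24]{Higham}. Form $FAF$, apply the relevant theorem with tolerance $\delta/2$, and multiply the resulting $Q$ by $F$. The transforms cost $\Ot(n^2)$ operations.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Simons}
N.~Amsel et al., \emph{Linear systems and eigenvalue problems: open questions from a Simons workshop}, arXiv:2602.05394, 2026.

\bibitem{AmselHSS}
N.~Amsel, T.~Chen, F.~D.~Keles, D.~Halikias, C.~Musco, C.~Musco, and D.~Persson, \emph{Quasi-optimal hierarchically semi-separable matrix approximation}, preprint, 2025.

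\bibitem{AMVW}
J.~L.~Aurentz, T.~Mach, R.~Vandebril, and D.~S.~Watkins, \emph{Fast and backward stable computation of roots of polynomials}, SIAM J. Matrix Anal. Appl., 36 (2015).

\bibitem{BGKS}
J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023).

\bibitem{BKMS}
J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava, \emph{Gaussian regularization of the pseudospectrum and Davies' conjecture}, Comm. Pure Appl. Math., 74 (2021).

\bibitem{BGT}
D.~A.~Bini, L.~Gemignani, and F.~Tisseur, \emph{The Ehrlich--Aberth method for the nonsymmetric tridiagonal eigenvalue problem}, SIAM J. Matrix Anal. Appl., 27 (2005).

\bibitem{Bluestein}
L.~Bluestein, \emph{A linear filtering approach to the computation of discrete Fourier transform}, IEEE Trans. Audio Electroacoust., 18 (1970).

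\bibitem{Bourgain}
J.~Bourgain, \emph{Besicovitch type maximal operators and applications to Fourier analysis}, Geom. Funct. Anal., 1 (1991).

\bibitem{CGSXZ}
S.~Chandrasekaran, M.~Gu, X.~Sun, J.~Xia, and J.~Zhu, \emph{A superfast algorithm for Toeplitz systems of linear equations}, SIAM J. Matrix Anal. Appl., 29 (2007).

\bibitem{ColbrookDet}
M.~J.~Colbrook, \emph{Deterministic regularisation of the nonsymmetric eigenproblem}, arXiv:2611.28614, 2026.

\bibitem{Colbrook}
M.~J.~Colbrook, \emph{Schur decomposition with logarithmic precision in cubic time up to logarithmic factors}, arXiv:2611.29923, 2026.

\bibitem{Cordoba}
A.~C\'ordoba, \emph{The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math., 99 (1977).

\bibitem{DDHK}
J.~Demmel, I.~Dumitriu, O.~Holtz, and R.~Kleinberg, \emph{Fast matrix multiplication is stable}, Numer. Math., 106 (2007).

\bibitem{GuEisenstat}
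M.~Gu and S.~C.~Eisenstat, \emph{A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem}, SIAM J. Matrix Anal. Appl., 16 (1995).

\bibitem{Higham}
N.~J.~Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{KerzmanStein}
N.~Kerzman and E.~M.~Stein, \emph{The Cauchy kernel, the Szeg\H{o} kernel, and the Riemann mapping function}, Math. Ann., 236 (1978).

\bibitem{KS}
D.~Kressner and A.~\v{S}u\v{s}njara, \emph{Fast computation of spectral projectors of banded matrices}, SIAM J. Matrix Anal. Appl., 38 (2017).

\bibitem{LevittMartinsson}
J.~Levitt and P.-G.~Martinsson, \emph{Linear-complexity black-box randomized compression of rank-structured matrices}, SIAM J. Sci. Comput., 46 (2024).

\bibitem{MasseiRobol}
S.~Massei and L.~Robol, \emph{Decay bounds for the numerical quasiseparable preservation in matrix functions}, Linear Algebra Appl., 516 (2017).

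\bibitem{OuXia}
X.~Ou and J.~Xia, \emph{SuperDC: stable superfast divide-and-conquer eigenvalue decomposition}, arXiv:2108.04209, 2021.

\bibitem{SakuraiSugiura}
T.~Sakurai and H.~Sugiura, \emph{A projection method for generalized eigenvalue problems using numerical integration}, J. Comput. Appl. Math., 159 (2003).

\bibitem{SSZ}
R.~Shah, N.~Srivastava, and E.~Zeng, \emph{Sparse pseudospectral shattering}, arXiv:2411.19926, 2024.

\bibitem{SK}
A.~\v{S}u\v{s}njara and D.~Kressner, \emph{A fast spectral divide-and-conquer method for banded matrices}, arXiv:1801.04175, 2018.

\bibitem{TroppSRHT}
J.~A.~Tropp, \emph{Improved analysis of the subsampled randomized Hadamard transform}, Adv. Adapt. Data Anal., 3 (2011).

\bibitem{TroppTail}
J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).

\bibitem{Ye}
X.~Ye, J.~Xia, R.~H.~Chan, S.~Cauley, and V.~Balakrishnan, \emph{A fast contour-integral eigensolver for non-Hermitian matrices}, SIAM J. Matrix Anal. Appl., 38 (2017).

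\end{thebibliography}
\end{document}
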